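\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[ruled,linesnumbered]{algorithm2e}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}
\newtheorem{prop}{Proposition}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{coro}{Corollary}
\newtheorem{assumption}{Assumption}
\theoremstyle{definition}
\newtheorem{remark}{Remark}[section]
\newtheorem{example}{Example}
\newcommand{\E}{\mathbb{E}}
\newcommand{\tE}{\widetilde{\mathbb{E}}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\He}{\mathrm{He}}
\newcommand{\TV}{\mathrm{TV}}
\newcommand{\ii}{\mathrm{i}}

\begin{document}

\title{The Most Gaussian Weights for Online Multiplicative\\ Stochastic Gradient Descent}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
\noindent Earlier work has shown that the error of online Multiplicative Stochastic Gradient Descent (M-SGD) is asymptotically Gaussian for many weights that share the mean and covariance of a minibatch of size $m$ out of $n$ samples. We ask which such weights make the error closest to Gaussian. For skewed gradient noise we find the smallest Hellinger distance over all weight laws, with its exact leading constant. It is governed by the fourth cumulant of the noise when $n-m\gg n^{2/3}$, by the fourth moment when $n-m$ is a power of $n$ between $n^{1/2}$ and $n^{2/3}$, and by the third cumulant when it is a smaller power. In the first two regimes the rate is $1/(n-m)$, and explicit signed weights attain it. Their whole trajectory can be coupled to equal that of SGD with Gaussian error, with probability tending to one, for $o((n-m)^2)$ iterations. Outside one degenerate case no weights last longer. For nonnegative weights the corresponding horizon is $m$, whatever the sample size. The noise may be discrete, and no convexity is needed.
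\end{abstract}

\noindent\textbf{Keywords:} Multiplicative Stochastic Gradient Descent, optimal weights, Hellinger distance, Edgeworth expansion, Central Limit Theorem

\section{Introduction}

Stochastic Gradient Descent (SGD) searches for a minimum of an objective $g(\theta)=\E\, l(\theta,u)$ by following gradients computed from a few samples. In theoretical work its error is often replaced by a Gaussian vector with the same covariance. With minibatch size $m$ and step size $\gamma$ this gives
\begin{equation}\label{sgd}
x_{k+1}=x_k-\gamma\nabla g(x_k)-\frac{\gamma}{\sqrt m}\,\sigma(x_k)Z_{k+1},
\end{equation}
where $\sigma^2(\theta)$ is the covariance of $\nabla l(\theta,u)$ and the $Z_k$ are independent standard Gaussian vectors in $\R^p$. We call \eqref{sgd} Gaussian SGD. It is the Euler scheme of the usual diffusion model of SGD.

Wu et al.~\cite{wu} introduced Multiplicative Stochastic Gradient Descent (M-SGD), in which minibatch sampling is replaced by any random weights with the same mean and covariance. Bhattacharya and Jiang~\cite{bj} studied its online version
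\begin{equation}\label{msgd}
x_{n,k+1}=x_{n,k}-\gamma\sum_{i=1}^n w_{i,k}\nabla l(x_{n,k},u_{i,k}),
\end{equation}
which draws $n$ fresh samples at every iteration. They proved central limit theorems for the error for a family of signed weights, for a family of nonnegative weights, and for all weights when $m/n\to1$. They also bounded the Wasserstein distance to the diffusion over $K$ iterations, assuming $m\ge3^K$ in general and $m\ge K^2$ for nonnegative weights.

These results take the weights as given, but the weights are the user's choice. \emph{Which weights bring M-SGD closest to Gaussian SGD, and for how many iterations can the two then be indistinguishable?} If $g$ is the average over a fixed data set that is used in full at each iteration, Gaussian weights reproduce \eqref{sgd} exactly~\cite{wu}. Online, the weights must also hide the non-Gaussian fluctuations of samples that they do not see.

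We answer both questions for skewed noise. The relevant quantity is the number $n-m$ of spare samples. The best weights take essentially two values, one of them negative. They can be used for order $(n-m)^2$ iterations before a test on the trajectory can detect the difference. The best nonnegative weights last for order $m$ iterations, and Gaussian weights for order $n^2/m$. With $n=2m$, the optimal weights therefore square the horizon of both standard choices.

It is known that signed weights can speed up the central limit theorem. Klartag and Sodin~\cite{ks} obtained the rate $1/n$ in Kolmogorov distance for typical unit weight vectors, and for explicit ones with small sums of cubes and fourth powers that satisfy an arithmetic condition. A multivariate version is in~\cite{au}. Bobkov, Chistyakov and G\"otze~\cite{bcg2} give a total variation bound of order $1/n$ for the law averaged over the sphere, as well as lower bounds for spherical weights. Closest to our construction, Nasari~\cite{nasari} cancels skewness by random weights with nonzero mean and zero third moment. He obtains the rate $1/n$ for distribution functions under Cram\'er's condition and discusses the cost in the length of confidence intervals. Two-valued weights with prescribed moments are also familiar from the wild bootstrap~\cite{mammen}.

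The idea of cancelling skewness, and the order $1/n$ for a fixed ratio $m/n$, thus belong to these works. What is new here is the solution of the optimization problem: a lower bound over all weight laws, weights that match it to the constant, and the dependence on $n-m$ with its two transitions. We also work in the Hellinger distance without assuming a density. This matters for trajectories. A one-step total variation bound of order $1/n$ covers $o(n)$ iterations, while a Hellinger bound of the same order covers $o(n^2)$. For equal weights and summands with densities, related expansions of relative entropy appear in~\cite{bcg1}.

For SGD itself, Gaussian approximations in transport distances or by pathwise couplings can be found in~\cite{cheng,fontaine,keslin}. They show that trajectories are close. Das, Nagaraj and Raj~\cite{das} prove that whole trajectories are indistinguishable for Langevin algorithms, in which Gaussian noise of known covariance is added at each step. In \eqref{msgd} nothing is added to the weighted gradients and $\sigma$ is unknown.

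\section{Preliminaries}

Throughout, $1\le m\le n$ are integers, $d=n-m$, and the dimension $p$ is fixed. We write $|\cdot|$ for the Euclidean norm of a vector, and $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ for the entrywise inner product and norm of tensors. The vector of ones is $\one$, and $\Pi=I-\one\one^{\mathsf T}/n$. The gradient $\nabla l(\theta,u)$ is jointly measurable, with mean $\nabla g(\theta)$ and covariance $\sigma^2(\theta)$ when $u\sim Q$. Both \eqref{sgd} and \eqref{msgd} start at the same point $x_0$.

The Hellinger distance between finite measures is defined by
\[
H^2(\mu,\mu')=\int\big(\sqrt{d\mu}-\sqrt{d\mu'}\big)^2 .
\]
Its square is at most the mass of $|\mu-\mu'|$. For probability measures it is related to the total variation distance by $H^2/2\le\TV\le H$. The first two assumptions below describe the setting of~\cite{bj}, except that the law of the weights may depend on the past.

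\begin{assumption}\label{a:w}
Given the iterates up to time $k$, the weight vector $W=(w_{1,k},\dots,w_{n,k})^{\mathsf T}$ is \emph{admissible}, that is,
\[
\E W=\frac1n\one,\qquad \mathrm{Cov}(W)=\frac{n-m}{mn(n-1)}\,\Pi .
\]
\end{assumption}

\begin{assumption}\label{a:data}
The samples $u_{1,k},\dots,u_{n,k}$ are iid with law $Q$. They are independent of the pair formed by the current weight vector and the iterates up to time $k$.
\end{assumption}

\begin{remark}\label{r:adm}
An admissible vector satisfies $\sum_iw_i=1$ almost surely and $\E|W|^2=1/m$. Conversely, a vector with these two properties becomes admissible after a uniform random permutation of its entries. Indeed its covariance is then a multiple of $\Pi$, and the trace fixes the multiple. The permutation does not change the law of the algorithm.
\end{remark}

\begin{assumption}\label{a:mom}
There are a Borel set $\Theta\subset\R^p$, an integer $r\ge9$ and $M<\infty$ such that, for $\theta\in\Theta$, the matrix $\sigma(\theta)$ is invertible and the standardized noise
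\[
\xi=\sigma(\theta)^{-1}\big(\nabla l(\theta,u)-\nabla g(\theta)\big)
\]
satisfies $\E|\xi|^r\le M$.
\end{assumption}

Let $Z\sim N(0,I_p)$ and $J=\E Z^{\otimes4}$. The third and fourth cumulant tensors of $\xi$ are
\[
\kappa_3=\E\,\xi^{\otimes3},\qquad \kappa_4=\E\,\xi^{\otimes4}-J .
\]
They depend on $\theta$, which we usually suppress. We also define
\[
\kappa_*=\min_{v\ge0}\|\kappa_4+vJ\| .
\]

\begin{remark}\label{r:v}
We have $\|J\|^2=3p(p+2)$, $\langle\E\xi^{\otimes4},J\rangle=3\E|\xi|^4$ and $\E|\xi|^4\ge p^2$. Hence $\langle\kappa_4,J\rangle\ge-\frac23\|J\|^2$, and the minimum is attained at
\[
v(\theta)=\max\Big\{0,\;1-\frac{\E|\xi|^4}{p(p+2)}\Big\}\le\frac23 .
\]
If the kurtosis $\E|\xi|^4$ is at least the Gaussian value $p(p+2)$, then $v(\theta)=0$ and $\kappa_*=\|\kappa_4\|$. In general $\kappa_*>0$ unless $\kappa_4$ is a nonpositive multiple of $J$.
\end{remark}

\begin{assumption}\label{a:skew}
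The noise is skewed: $\inf_{\theta\in\Theta}\|\kappa_3\|>0$.
\end{assumption}

This last assumption is used only for lower bounds.

\section{Main Results}

We let $n\to\infty$, with $m$ depending on $n$. All error terms are uniform in $\theta\in\Theta$. The following weights will turn out to be optimal. They can be generated in $O(n)$ operations, and for $v=0$ they use no information about the loss or the data.

\medskip
\begin{algorithm}[H]
\caption{Two-valued weights for online M-SGD}\label{alg}
\textbf{Input}: $n$, $m$ and a parameter $v\in[0,1]$.\\
Draw a fair sign $\zeta$ and set $\omega=1-n^{-3/4}+\zeta\sqrt{v/d}$.\\
Let $y_-<0<y_+$ be the roots of $(\omega n-m)y^2+\omega\sqrt m\,y-\omega^2=0$.\\
Set $\nu=(ny_+-\sqrt m)/(y_+-y_-)$ and draw $N=\lfloor\nu\rfloor+\mathrm{Bernoulli}(\nu-\lfloor\nu\rfloor)$.\\
Let $y\in\R^n$ equal $y_-$ in $N$ uniformly chosen positions and $y_+$ elsewhere.\\
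Draw an independent $G\sim N(0,I_n)$. Let $\tau>0$ be the constant given by $(n-1)\tau^2=n^{-3/4}+n^{-1}\E[(N-\nu)^2(y_+-y_-)^2]$.\\
\textbf{Output} $W=\frac1n\one+\frac1{\sqrt m}\Pi(y+\tau G)$.
\end{algorithm}
\medskip

Lemma~\ref{l:two} shows that, in the regimes where we use it, the output is well defined and admissible for large $n$. By \emph{Gaussian weights} we mean the admissible vector with a Gaussian law.

\subsection{The Optimal Central Limit Theorem for the M-SGD Error}

Let $\xi_1,\dots,\xi_n$ be the standardized noises of $n$ samples at $\theta$. For weights $W$ independent of the samples, put
\[
h(\theta,W)=H\Big(\mathrm{Law}\Big(\sqrt m\sum_{i=1}^nw_i\xi_i\Big),\,N(0,I_p)\Big),
\qquad h_*(\theta)=\inf_{W\text{ admissible}}h(\theta,W).
\]
By affine invariance, $h(\theta,W)$ is the Hellinger distance between one step of \eqref{msgd} and one step of \eqref{sgd} from $\theta$. The infimum includes weight laws that are tuned to the law of $\xi$, and laws with no moments beyond the second. Let
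\[
\alpha_r=\frac12+\frac1{2(r-5)} .
\]
Thus $\alpha_9=5/8$, and $\alpha_r$ decreases to $1/2$ as more moments are assumed.

\begin{theorem}\label{t:main}
Suppose that Assumptions~\ref{a:mom} and~\ref{a:skew} hold.
\begin{enumerate}
\item[(i)] If $d/n^{2/3}\to\infty$, then
\[
h_*(\theta)=\frac{\kappa_*+o(1)}{\sqrt{96}\,(n-m)} .
\]
\item[(ii)] If $d/n^{2/3}\to0$ and $d\ge n^\alpha$ for a fixed $\alpha>\alpha_r$, then
\[
h_*(\theta)=\frac{\|\E\,\xi^{\otimes4}\|+o(1)}{\sqrt{96}\,(n-m)} .
\]
\item[(iii)] If $d/n^{1/2}\to0$ and $d\ge n^\alpha$ for a fixed $\alpha>0$, then
\[
h_*(\theta)=\frac{\|\kappa_3\|+o(1)}{\sqrt{24\,n}} .
\]
\end{enumerate}
The right-hand side is attained by Algorithm~\ref{alg} with $v=v(\theta)$ in (i), by Algorithm~\ref{alg} with $v=0$ in (ii), and by Gaussian weights in (iii).
\end{theorem}

All proofs are deferred to the Appendix. Case (i) includes every sequence with $\limsup m/n<1$.

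\begin{remark}
The two transitions can be read from Algorithm~\ref{alg}. To cancel the skewness it uses on average $\nu\asymp d^3/n^2$ negative weights, each of normalized size $|y_-|\asymp\sqrt n/d$. Below $d=n^{2/3}$, most iterations contain no negative weight and a few contain one. The variance of the error then fluctuates, which turns the fourth cumulant into the fourth moment. Below $d=n^{1/2}$ that one weight would dominate the whole error, and no weights can reduce the leading skewness term.
\end{remark}

The next result gives the order of magnitude across the transition at $n^{2/3}$, and a lower bound for every minibatch size.

\begin{prop}\label{p:order}
Suppose that Assumption~\ref{a:mom} holds. If $d\ge n^\alpha$ for a fixed $\alpha>\alpha_r$, then Algorithm~\ref{alg} with $v=0$ gives $h(\theta,W)=O(1/d)$. If Assumption~\ref{a:skew} holds and $\inf_\Theta\kappa_*>0$, then there is $c>0$ such that, for all large $n$, all $1\le m\le n$ and all $\theta\in\Theta$,
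\[
h_*(\theta)\ge\frac{c}{n-m+\sqrt n}.
\]
\end{prop}

We now compare with the two kinds of weights that serve as examples in~\cite{bj}. The first kind includes minibatch and Dirichlet weights.

\begin{theorem}\label{t:pos}
Suppose that Assumption~\ref{a:mom} holds, that $m\to\infty$, and that $d\ge m^\alpha$ for a fixed $\alpha>0$. Then
\[
\inf_{W\ge0\text{ admissible}}h(\theta,W)=\frac{\|\kappa_3\|+o(1)}{\sqrt{24\,m}} .
\]
\end{theorem}

The optimum is attained by a slightly smoothed minibatch that uses only $m+o(m)$ samples. Without negative weights, the remaining samples are of no help to leading order.

\begin{prop}\label{p:gauss}
Suppose that Assumption~\ref{a:mom} holds, that $m\to\infty$, and that $d\ge n^\alpha$ for a fixed $\alpha>0$. Then Gaussian weights satisfy
\[
h(\theta,W)=\frac{\|\kappa_3\|+o(1)}{\sqrt{24}}\cdot\frac{\sqrt m\,(3n-2m)}{n^2}.
\]
\end{prop}

\begin{example}
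Let $p=1$ and $l(\theta,u)=(\theta-u)^2/2$, with $u$ exponential of mean one. Then $\kappa_3=-2$ and $\kappa_4=6$. Take $n=2m$. The best nonnegative weights and the Gaussian weights both have $h^2\sim1/(6m)$, whereas $h_*^2\sim3/(8m^2)$. The optimal weights are close to $-1.618/m$ on about $5.3\%$ of the samples and close to $0.618/m$ on the others.
\end{example}

\subsection{Hellinger Bounds for M-SGD Trajectories}

The results above say that, within each of the following classes, the smallest value of $h^2(\theta,W)$ is $(\psi(\theta)+o(1))/K_*$.

\begin{center}
\renewcommand{\arraystretch}{1.3}
\begin{tabular}{llll}
Class of weights & Hypotheses & $K_*$ & $\psi$\\\hline
All admissible & Theorem~\ref{t:main}(i) & $(n-m)^2$ & $\kappa_*^2/96$\\
All admissible & Theorem~\ref{t:main}(ii) & $(n-m)^2$ & $\|\E\xi^{\otimes4}\|^2/96$\\
All admissible & Theorem~\ref{t:main}(iii) & $n$ & $\|\kappa_3\|^2/24$\\
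Nonnegative admissible & Theorem~\ref{t:pos} & $m$ & $\|\kappa_3\|^2/24$\\
Gaussian & Proposition~\ref{p:gauss} & $n^4/(m(3n-2m)^2)$ & $\|\kappa_3\|^2/24$
\end{tabular}
\end{center}

We now show that $K_*$ is the number of iterations for which the class can imitate Gaussian SGD. A \emph{rule} chooses, at each iteration, a weight law from the class as a measurable function of the iterates so far. Let $\mathsf P_K$ and $\mathsf G_K$ be the laws of $(x_{n,k})_{k\le K}$ and $(x_k)_{k\le K}$. The step size and $K\ge1$ may depend on $n$ in any way.

\begin{theorem}\label{t:path}
Suppose that Assumptions~\ref{a:w} and~\ref{a:data} hold, together with the hypotheses of one row of the table. Suppose that Gaussian SGD satisfies $\PP(x_0,\dots,x_{K-1}\in\Theta)\to1$.
\begin{enumerate}
\item[(a)] If $K/K_*\to0$, then iid weights from the class, whose law does not depend on the loss or the data, give $\TV(\mathsf P_K,\mathsf G_K)\to0$. In the first two rows one may take Algorithm~\ref{alg} with $v=0$.
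\item[(b)] If $K/K_*\to\infty$ and $\inf_\Theta\psi>0$, then $\TV(\mathsf P_K,\mathsf G_K)\to1$ for every sequence of rules.
\item[(c)] If $K/K_*\to\lambda<\infty$ and $K^{-1}\sum_{k<K}\psi(x_k)$ converges in probability to a constant $\bar\psi$, then
\[
\inf_{\text{rules}}H^2(\mathsf P_K,\mathsf G_K)\longrightarrow2-2e^{-\lambda\bar\psi/2}.
\]
\end{enumerate}
\end{theorem}

In case (a) the two algorithms can be coupled so that, with probability tending to one, all their iterates are equal. On that event they leave each basin at the same iteration and reach the same minima. The hypotheses on the path concern only Gaussian SGD, and they are easy to check on the fixed time horizon used in~\cite{bj}.

\begin{coro}\label{c:flow}
Suppose that Assumptions~\ref{a:w} and~\ref{a:data} and the hypotheses of one row hold. Let $K\gamma=T$ be fixed with $K\to\infty$, and let $\nabla g$ and $\sigma$ be Lipschitz. Let $\tilde X_t$ be the gradient flow from $x_0$. Suppose that $\Theta$ contains a neighborhood of $\{\tilde X_t:t\le T\}$ on which $\psi$ is continuous. If $K/K_*\to\lambda<\infty$, then
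\[
\inf_{\text{rules}}H^2(\mathsf P_K,\mathsf G_K)\longrightarrow2-2\exp\Big(-\frac{\lambda}{2T}\int_0^T\psi(\tilde X_t)\,dt\Big).
\]
\end{coro}

\begin{example}
Consider ridge logistic regression with $Q$ uniform on a finite data set, as in~\cite{bj}. Assumption~\ref{a:mom} holds for every $r$ on any compact set where $\sigma$ is invertible. One step of minibatch SGD has finite support, so its total variation distance from Gaussian SGD is one. With $n=2m$, Algorithm~\ref{alg} makes the distance between whole trajectories tend to zero for $K=o(m^2)$, provided that Gaussian SGD stays in such a set with probability tending to one.
\end{example}

\section{Discussion}

Weights with the same mean and covariance can differ greatly in how long they support the Gaussian model of SGD. For skewed noise, no nonnegative weights improve on a smoothed minibatch to leading order. Signed weights turn $n-m$ spare samples into $(n-m)^2$ iterations, and when $\kappa_*>0$ this cannot be improved, even by weights that adapt to the past and to the law of the noise.

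Several questions remain. First, we have not found the constant when $d\asymp n^{2/3}$. When $d=n^{1/2+o(1)}$ lies outside case (iii), Propositions~\ref{p:order} and~\ref{p:gauss} in general determine $h_*$ only up to a factor $n^{o(1)}$. Second, if $\kappa_*=0$, which for $p=1$ means kurtosis at most three, Theorem~\ref{t:main}(i) gives $h_*=o(1/d)$ without identifying the rate. Third, our error terms depend on the dimension. Finally, the lower bounds concern the whole trajectory, and a single iterate may remain close to its Gaussian counterpart for much longer.

\section{Appendix}

Assumption~\ref{a:mom} is in force. Constants $C,c>0$ may change from line to line and do not depend on $n$, $m$ or $\theta$. To obtain uniformity, we argue along an arbitrary sequence of points of $\Theta$.

For $a\in\R^n$ write
\[
s_j(a)=\sum_ia_i^j,\qquad \Delta(a)=s_2(a)-1,\qquad S_a=\sum_ia_i\xi_i .
\]
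When $a=\sqrt m\,W$ for an admissible $W$, we write simply $s_j$, $\Delta$, $S$ and $h=h(\theta,W)$. Then $s_1=\sqrt m$ and $\E\Delta=0$. Since $a=(\sqrt m/n)\one+\Pi a$,
\begin{equation}\label{split}
|\Pi a|^2=\Delta+\frac dn,\qquad
s_3=\frac{m^{3/2}}{n^2}+\frac{3\sqrt m}{n}|\Pi a|^2+s_3(\Pi a).
\end{equation}

For a symmetric tensor $B$ of order $j$, let $B[z]$ be the polynomial $\langle B,z^{\otimes j}\rangle$, extended to complex $z$. In particular $J[z]=3(z\cdot z)^2$. Let $\phi$ be the density of $Z$ and let $\He_j=(-1)^j\nabla^j\phi/\phi$ be the Hermite tensors. The polynomials with $\E q(Z)=0$ are the finite sums $q=\sum_{j\ge1}\langle B_j,\He_j\rangle/j!$ with symmetric $B_j$, and
\begin{equation}\label{herm}
\E q(Z)^2=\sum_j\frac{\|B_j\|^2}{j!},\qquad
\E\big[q(Z)e^{\ii t\cdot Z}\big]=e^{-|t|^2/2}\sum_j\frac{B_j[\ii t]}{j!}.
\end{equation}

\subsection*{Proofs of the Upper Bounds}

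We call a quantity \emph{negligible} if it is $O(n^{-k})$ for every $k$. The symbol $\tilde O$ hides a fixed power of $\log n$. The first lemma follows the classical Fourier approach to Edgeworth expansions~\cite{br}. The Gaussian part of the weights takes the place of a density for $\xi$.

\begin{lemma}\label{l:edge}
Let $W$ be admissible with $a=\sqrt m\,W=b+\tau\Pi G$, where $G\sim N(0,I_n)$ is independent of $b$, the number $\tau>0$ is not random, and $\tau+|b|\le n$. Fix $\eta>0$ and let $n^{-1}\le\delta\le n^{-\eta}$. Suppose the following.
\begin{enumerate}
\item[(E1)] $\tau^2\ge n^{\eta-2}$.
\item[(E2)] For some fixed $c>0$, the event $\mathcal A$ on which
\[
\max_i|a_i|\le n^{-\eta},\qquad|\Delta|\le n^{-\eta},\qquad
\sum_ia_i^2\,1\{|a_i|\le n^{-1/2}\log n\}\ge c
\]
has a complement of negligible probability.
\item[(E3)] $|\E s_3|+\E s_4+\E\Delta^2=O(\delta)$, $\ \E s_3^2=o(\delta)$, and $\E\sum_i|a_i|^r=O(\delta^2n^{-\eta})$.
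\end{enumerate}
Then
\[
h^2=\frac{\|\kappa_3\|^2(\E s_3)^2}{24}+\frac{\|(\E s_4)\kappa_4+(\E\Delta^2)J\|^2}{96}+o(\delta^2).
\]
\end{lemma}

\begin{proof}
Let $\chi$ be the characteristic function of $\xi$, and let $\kappa_j$ be its cumulant tensors. By Taylor's theorem there is $c_0=c_0(p,r,M)>0$ such that, for $|t|\le c_0$,
\begin{equation}\label{chi}
\log\chi(t)=-\frac{|t|^2}2+\sum_{j=3}^{r-1}\frac{\kappa_j[\ii t]}{j!}+O(|t|^r),
\qquad|\chi(t)|\le e^{-|t|^2/4}.
\end{equation}

\emph{Step 1: low frequencies.} Define
\[
U(z)=\frac\Delta2\,z\cdot z+\sum_{j=3}^{r-1}\frac{s_j\kappa_j[z]}{j!}.
\]
On $\mathcal A$ we have $\sum_i|a_i|^j\le2n^{-\eta}$ for $j\ge3$, so $U(\ii t)=\tilde O(n^{-\eta})$ for $|t|\le\log n$. Fix an integer $L\ge3$ with $L\eta\ge2+\eta$. For such $t$, on $\mathcal A$, \eqref{chi} gives
\[
\prod_i\chi(a_it)=e^{-|t|^2/2}\sum_{k=0}^{L-1}\frac{U(\ii t)^k}{k!}
+\tilde O\Big(n^{-2-\eta}+\sum_i|a_i|^r\Big).
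\]
Taking expectations, we obtain
\begin{equation}\label{low}
\E e^{\ii t\cdot S}=e^{-|t|^2/2}\Big(1+\sum_{j\ge2}\frac{B_j[\ii t]}{j!}\Big)+\tilde O(\delta^2n^{-\eta}),
\qquad|t|\le\log n,
\end{equation}
where $\sum_jB_j[z]/j!=\E[1_{\mathcal A}\sum_{k=1}^{L-1}U(z)^k/k!]$ is a polynomial of bounded degree.

Its coefficients are bounded linear combinations of expectations of products of $\Delta,s_3,\dots,s_{r-1}$. On $\mathcal A$, each $s_j$ with $j\ge5$ is $O(n^{-\eta}s_4)$. So is any product of two or more factors that contains some $s_j$ with $j\ge4$. A product of three or more factors from $\{\Delta,s_3\}$ is $O(n^{-\eta}(\Delta^2+s_3^2))$. By (E3) and the Cauchy--Schwarz inequality, $\E s_3^2$ and $\E|\Delta s_3|$ are $o(\delta)$.

Only $\Delta$, $s_3$, $s_4$ and $\Delta^2$ remain. Their second moments grow at most polynomially in $n$, so dropping $1_{\mathcal A}$ changes their expectations negligibly. Since $\E\Delta=0$ and $(z\cdot z)^2/8=J[z]/4!$, we conclude that
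\begin{equation}\label{coef}
B_3=(\E s_3)\kappa_3+o(\delta),\quad
B_4=(\E s_4)\kappa_4+(\E\Delta^2)J+o(\delta),\quad
B_j=o(\delta)\ \text{ otherwise}.
\end{equation}
Put $q=\sum_j\langle B_j,\He_j\rangle/j!$.

\emph{Step 2: middle frequencies.} Let $t_n=c_0\sqrt n/\log n$. On $\mathcal A$, the last condition in (E2) and \eqref{chi} give $\prod_i|\chi(a_it)|\le e^{-c|t|^2/4}$ for $|t|\le t_n$. Hence $\E e^{\ii t\cdot S}$ is negligible, uniformly for $\log n\le|t|\le t_n$.

\emph{Step 3: high frequencies.} Let $V=\sum_i(\xi_i-\bar\xi)(\xi_i-\bar\xi)^{\mathsf T}$, where $\bar\xi$ is the sample mean. Take $\lfloor n/k_0\rfloor$ disjoint blocks of $k_0$ samples and form the same matrix within each block. By Chebyshev's inequality we can fix $k_0=k_0(p,M)$ so that each block matrix dominates $I$ with probability at least $1/2$. The block matrices are independent, and $V$ dominates their sum. By Hoeffding's inequality there is $c_1>0$ such that the event $\mathcal E=\{V\succeq c_1nI\}$ has a complement of negligible probability.

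Given $b$ and the samples, $S=\sum_ib_i\xi_i+\tau\sum_iG_i(\xi_i-\bar\xi)$ is Gaussian with covariance $\tau^2V$. Therefore the measure $\PP(S\in\cdot\,,\mathcal E)$ has a density $f$, and by (E1) its Fourier transform satisfies
\[
|\hat f(t)|\le\exp(-c_1n^{\eta-1}|t|^2/2).
\]
The integral of this bound over $|t|\ge t_n$ is negligible.

\emph{Step 4: conclusion.} We have $|\hat f(t)-\E e^{\ii t\cdot S}|\le\PP(\mathcal E^c)$, and the ball of radius $t_n$ has polynomial volume. The Fourier transform of $\phi(1+q)$ is the main term of \eqref{low}, and its absolute integral over $|t|\ge\log n$ is negligible. Steps 1--3 and Fourier inversion thus yield
\[
\|f-\phi(1+q)\|_\infty=\tilde O(\delta^2n^{-\eta}).
\]
Let $\mu$ have density $\phi(1+q)$ on the ball $\{|x|\le\log n\}$ and zero outside. On this ball $q=\tilde O(\delta)=o(1)$, so $\mu$ is a positive measure for large $n$. Its mass differs from one negligibly. The restriction of $f$ to the ball is within $o(\delta^2)$ of the density of $\mu$ in $L^1$. This restriction therefore has mass $1-o(\delta^2)$, and the rest of the law of $S$ has mass $o(\delta^2)$. It follows that $H(\mathrm{Law}(S),\mu)=o(\delta)$. Finally,
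\[
H^2(\mu,N(0,I))=\int_{|x|\le\log n}\big(\sqrt{1+q}-1\big)^2\phi+\PP(|Z|>\log n)
=\tfrac14\E q(Z)^2+o(\delta^2).
\]
The triangle inequality, \eqref{herm} and \eqref{coef} finish the proof.
\end{proof}

\begin{lemma}\label{l:two}
Suppose that $d\ge n^\alpha$ for a fixed $\alpha>\alpha_r$, and that either $v=0$ or $d/n^{2/3}\to\infty$. For large $n$, the output of Algorithm~\ref{alg} is admissible and satisfies the hypotheses of Lemma~\ref{l:edge} with $\delta=1/d$. Uniformly in the allowed $v$,
\[
d\,\E s_3\to0,\qquad d\,\E s_4\to1,\qquad
d\,\E\Delta^2=\begin{cases}v+o(1)&\text{if }d/n^{2/3}\to\infty,\\ 1+o(1)&\text{if }d/n^{2/3}\to0.\end{cases}
\]
\end{lemma}

\begin{proof}
\emph{The two values.} Put $\beta=\sqrt n/d\le n^{1/2-\alpha}$. For both signs $\zeta$ we have $\omega\to1$ and
\[
d':=\omega n-m=d-n^{1/4}+\zeta n\sqrt{v/d}\sim d .
\]
The roots are therefore
\[
y_+=\frac{2\omega}{\sqrt m+\sqrt{m+4d'}}\asymp n^{-1/2},\qquad
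-y_-=\frac{\omega(\sqrt m+\sqrt{m+4d'})}{2d'}\asymp\beta ,
\]
and $|y_-|>y_+$ because their sum is negative. Let $\mu_j=(n-\nu)y_+^j+\nu y_-^j$. Then $\mu_0=n$, $\mu_1=\sqrt m$, and the quadratic equation gives $d'\mu_{j+2}=\omega^2\mu_j-\omega\sqrt m\,\mu_{j+1}$. Hence
\[
\mu_2=\omega,\qquad\mu_3=0,\qquad\mu_4=\omega^3/d'\sim1/d .
\]
From $\mu_3=0$ we get $\nu=ny_+^3/(y_+^3+|y_-|^3)\in(0,n/2)$. Thus $y$ is well defined, $\nu\asymp d^3/n^2$ and $\nu\beta^4\asymp1/d$.

\emph{Rounding.} Let $\varepsilon=N-\nu$. Then $|\varepsilon|\le1$, $\E[\varepsilon\mid\zeta]=0$, $\E[\varepsilon^2\mid\zeta]\le\min(1,\nu)$, and
\[
s_j(y)=\mu_j+\varepsilon\,(y_-^j-y_+^j).
\]
Consequently $s_2(y)=\omega+O(\beta^2)\le2$, and
\begin{gather}
\E s_3(y)=0,\quad\E s_3(y)^2=O(\beta^2/d),\quad\E s_4(y)\sim\frac1d,\quad
\E\sum_i|y_i|^r=O(\beta^{r-4}/d),\label{ymom}\\
\E\Delta(y)^2=n^{-3/2}+\frac vd+\E\big[\varepsilon^2(y_-^2-y_+^2)^2\big].\label{yvar}
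\end{gather}
The last term of \eqref{yvar} is always $O(1/d)$. If $d/n^{2/3}\to\infty$, it is $O(\beta^4)=o(1/d)$. If $d/n^{2/3}\to0$, then $\nu\to0$, $\E\varepsilon^2=\nu(1-\nu)$ and $y_+/y_-\to0$. The term is then asymptotic to $\nu y_-^4=\mu_4-O(1/n)\sim1/d$.

\emph{Centering and smoothing.} We have $a=b+\tau\Pi G$, where
\[
b=y+e\one,\qquad e=\varepsilon(y_+-y_-)/n=O(n^{-1/2}/d).
\]
Since $s_1(b)=\sqrt m$, we get $|b|^2=s_2(y)+2e\sqrt m-ne^2$, and so $\E|b|^2=1-n^{-3/4}-n\E e^2$. The choice of $\tau$ gives $\E|a|^2=1$, and $\tau^2\sim n^{-7/4}$. The vector $W$ is exchangeable, so it is admissible by Remark~\ref{r:adm}.

Write $a=y+\rho$ and condition on $(\zeta,y)$. Each $\rho_i$ has mean $e$ and, for every fixed $k$, has $L^k$ norm $O(n^{-7/8})=o(|y_i|)$. Hence $\E\sum_i|a_i|^k\sim\E\sum_i|y_i|^k$ for $k=4$ and $k=r$. Next,
\[
s_2(a)-s_2(y)=2e\sqrt m-ne^2+2\tau\,(\Pi y)\cdot G+\tau^2|\Pi G|^2
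\]
has $L^k$ norm $O(d^{-1}+n^{-3/4})=o(d^{-1/2})$ for every $k$. Finally, since $\sum_i|y_i|\le\sqrt{2n}$,
\[
s_3(a)-s_3(y)=\sum_i\big(3y_i^2\rho_i+3y_i\rho_i^2+\rho_i^3\big)
\]
has $L^2$ norm $O(n^{-7/8})$ and mean $O(n^{-1/2}/d+n^{-5/4})=o(1/d)$.

With \eqref{ymom} and \eqref{yvar}, these estimates prove the three stated limits and the first two conditions in (E3). The third holds for small $\eta$ because
\[
\beta^{r-4}d\le n^{(r-4)/2-\alpha(r-5)}
\]
and the exponent is negative when $\alpha>\alpha_r$. Condition (E1) holds for $\eta<1/4$.

For (E2), Markov's inequality shows that $\max_i|\rho_i|\le n^{-3/4}$ and $|s_2(a)-s_2(y)|\le n^{-1/2}$ outside an event of negligible probability. Then $\max_i|a_i|=O(\beta)$ and $|\Delta|=O(d^{-1/2}+\beta^2)$. Moreover, at least $n/2-1$ entries of $a$ lie between $cn^{-1/2}$ and $Cn^{-1/2}$. This gives (E2) for small $\eta$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{p:gauss}]
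Here $b=(\sqrt m/n)\one$ and $\tau^2=d/(n(n-1))\in[n^{\alpha-2},n^{-1}]$. Take $\delta=\sqrt m/n$. We have $\Delta=\tau^2(|\Pi G|^2-(n-1))$, so $\E\Delta^2=O(1/n)$. Also $\E\sum_i|a_i|^j=O(n^{1-j/2})$ for every $j$. Gaussian and chi-square tail bounds give $\max_i|a_i|\le n^{-1/2}\log n$ and $|\Delta|\le n^{-1/4}$ outside an event of negligible probability, which implies (E2).

Distinct entries of $\Pi G$ have covariance $-1/n$, so their cubes have covariance $O(1/n)$. Thus $s_3(\Pi G)$ has mean zero and variance $O(n)$. By \eqref{split},
\[
\E s_3=\frac{\sqrt m\,(3n-2m)}{n^2}\asymp\delta,\qquad\E s_3^2=O(\delta^2).
\]
Lemma~\ref{l:edge} applies. Its second term is $O(n^{-2})=o(\delta^2)$ because $m\to\infty$.
\end{proof}

\begin{proof}[Proof of the upper bounds in Theorem~\ref{t:main}, Proposition~\ref{p:order} and Theorem~\ref{t:pos}]
Lemmas~\ref{l:edge} and~\ref{l:two} give the upper bounds in Theorem~\ref{t:main}(i), (ii) and Proposition~\ref{p:order}. In (i) we use $\alpha_r<2/3$, and in (ii) we use $\kappa_4+J=\E\xi^{\otimes4}$. Proposition~\ref{p:gauss} gives the upper bound in (iii).

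For Theorem~\ref{t:pos} we may assume $\alpha\le1/2$. Use Gaussian weights on $n'=m+\lceil m^\alpha\rceil\le n$ samples and give the others weight zero. By Proposition~\ref{p:gauss}, applied with $n'$ in place of $n$, these weights attain the claimed value. They have $\tau=O(m^{-3/4})$.

To make them nonnegative, let $\mathcal B=\{\max_i|(\Pi G)_i|\le\log m\}$, with $\Pi$ and $G$ now in dimension $n'$. Replace $G$ by $\vartheta1_{\mathcal B}G$, where $\vartheta^2=(n'-1)/\E[|\Pi G|^21_{\mathcal B}]$. This preserves $s_1=\sqrt m$ and $\E s_2=1$. Both $\PP(\mathcal B^c)$ and $\vartheta-1$ are smaller than every power of $1/m$. The same is then true of the total variation distance between the laws of $\vartheta1_{\mathcal B}G$ and $G$, and hence of the change in $h$. The new entries of $a$ on the $n'$ samples are at least $\sqrt m/n'-2\tau\log m$, which is positive for large $m$. A random permutation makes the weights admissible.
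\end{proof}

\subsection*{Proofs of the Lower Bounds}

An admissible vector need not have a third moment, and rare large weights can change the moments of $S$ while barely changing its law. The next lemma uses the Hellinger distance itself to remove such weights.

\begin{lemma}\label{l:low}
Let $\delta\to0$, and let $W$ be admissible with $h=O(\delta)$. Let $\mathcal F=\{|a|\le\log(1/\delta)\}$ and $\tE=\E[\,\cdot\mid\mathcal F]$. Then $\PP(\mathcal F^c)=O(\delta^2)$ and
\begin{equation}\label{bessel}
\frac{p\,(\tE\Delta)^2}{8}+\frac{\|\kappa_3\|^2(\tE s_3)^2}{24}
+\frac{\|(\tE s_4)\kappa_4+(\tE\Delta^2)J\|^2}{96}\le h^2+o(\delta^2).
\end{equation}
\end{lemma}

\begin{proof}
Put $\Lambda=\log(1/\delta)$. For a fixed vector $a$ we have $\E|S_a|^2=p|a|^2$, and $\E|S_a|^9\le C|a|^9$ by Rosenthal's inequality. The Paley--Zygmund inequality then gives $\PP(|S_a|\ge|a|/2)\ge c$. The square roots of the probabilities of a set under two laws differ by at most their Hellinger distance. Therefore
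\[
c\,\PP(\mathcal F^c)\le\PP(|S|\ge\Lambda/2)\le2h^2+2\,\PP(|Z|\ge\Lambda/2)=O(\delta^2).
\]

Let $q$ be a polynomial of degree at most four with $\E q(Z)=0$ and $\E q(Z)^2=1$. Then $|q(x)|\le C(1+|x|^4)$. Put $R=\delta^{-2/9}$ and $f(x)=q(x)1\{|x|\le R\}$, so that $\|f\|_\infty\le C\delta^{-8/9}$. Apply the identity $s-t=2\sqrt t(\sqrt s-\sqrt t)+(\sqrt s-\sqrt t)^2$ to the densities of $S$ and $Z$ with respect to a common measure. With the Cauchy--Schwarz inequality this gives
\[
|\E f(S)-\E f(Z)|\le2h+h^2\|f\|_\infty=2h+o(\delta).
\]
Moreover $\E f(Z)=o(\delta)$, and
\[
|\tE f(S)-\E f(S)|\le2\|f\|_\infty\PP(\mathcal F^c)=o(\delta),\qquad
\tE|q(S)-f(S)|\le CR^{-5}\Lambda^9=o(\delta).
\]
Thus $\tE q(S)\le2h+o(\delta)$, uniformly in $q$. Maximizing over $q$ and using \eqref{herm}, we get
\[
\sum_{j=1}^4\frac{\|\tE\,\He_j(S)\|^2}{j!}\le4h^2+o(\delta^2).
\]
For fixed $a$, the vector $S_a$ has mean zero and cumulant tensors $s_2I$, $s_3\kappa_3$ and $s_4\kappa_4$. The generating function $\sum_j\He_j(x)[z]/j!=e^{z\cdot x-z\cdot z/2}$ then shows that the expectations of $\He_1(S_a),\dots,\He_4(S_a)$ are $0$, $\Delta I$, $s_3\kappa_3$ and $s_4\kappa_4+\Delta^2J$. Since $\mathcal F$ depends only on $a$, this proves \eqref{bessel}.
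\end{proof}

The first inequality below is a form of Pearson's classical inequality between skewness and kurtosis, and it has the same proof by a square.

\begin{lemma}\label{l:ineq}
Let $a\in\R^n$ satisfy $s_1(a)=\sqrt m$, and let $t=1/(d+\sqrt n)$. Then
\begin{equation}\label{square}
s_4\ge t-2t\sqrt m\,s_3-(t^2m-2t)\Delta .
\end{equation}
For every $\eta>0$ we also have
\begin{equation}\label{s4}
s_4\le(1+\eta)\Delta^2+C_\eta\Big(\frac1n+\frac{d^2}{n^2}\Big).
\end{equation}
\end{lemma}

\begin{proof}
Expanding the square gives
\[
0\le\sum_i\big(a_i^2+t\sqrt m\,a_i-t\big)^2=s_4+2t\sqrt m\,s_3+(t^2m-2t)\Delta+t^2d-2t .
\]
Since $td\le1$, this proves \eqref{square}. By the triangle inequality in $\ell^4$ and \eqref{split},
\[
s_4^{1/4}\le n^{-1/4}+|\Pi a|\le|\Delta|^{1/2}+n^{-1/4}+(d/n)^{1/2}.
\]
Taking fourth powers proves \eqref{s4}.
\end{proof}

\begin{proof}[Proof of the lower bounds in Theorem~\ref{t:main}]
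Take $\delta=1/d$ in (i) and (ii), and $\delta=n^{-1/2}$ in (iii). By the upper bounds, it suffices to consider weights with $h=O(\delta)$. Apply Lemma~\ref{l:low} and write $X=\tE s_4$ and $Y=\tE\Delta^2$.

In (i) and (ii), \eqref{bessel} and Assumption~\ref{a:skew} give $\tE\Delta=O(\delta)$ and $\tE s_3=O(\delta)$. Since $d/\sqrt n\to\infty$, we have $t\sim\delta$ and $t\sqrt m\to0$. Hence \eqref{square} yields
\[
X\ge(1-o(1))\,\delta .
\]
Because $Y\ge0$, we have $\|X\kappa_4+YJ\|\ge X\kappa_*$, and \eqref{bessel} proves (i).

In (ii) we also have $1/n+d^2/n^2=o(\delta)$. As $\eta$ in \eqref{s4} is arbitrary, $Y/X\ge1-o(1)$. By Remark~\ref{r:v}, the Lipschitz function $v\mapsto\|\kappa_4+vJ\|$ is increasing for $v\ge2/3$. Thus
\[
\|X\kappa_4+YJ\|\ge\big(\|\kappa_4+J\|-o(1)\big)\delta ,
\]
and \eqref{bessel} proves (ii).

In (iii), \eqref{s4} with $\eta=1/4$ gives $X\le\frac54Y+O(1/n)$. By \eqref{bessel} and Remark~\ref{r:v},
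\[
C\delta\ge\frac{\langle X\kappa_4+YJ,J\rangle}{\|J\|^2}\ge Y-\frac23X\ge\frac Y6-O(1/n).
\]
So $Y=O(\delta)$, and \eqref{split} gives $\tE|\Pi a|^4=O(\delta)$. On the other hand,
\[
\tE|\Pi a|^2\le\frac{d/n}{\PP(\mathcal F)}=o(\delta).
\]
The Cauchy--Schwarz inequality now yields $\tE|s_3(\Pi a)|\le\tE|\Pi a|^3=o(\delta)$. By \eqref{split}, $\tE s_3\ge m^{3/2}/n^2-o(\delta)=(1-o(1))\delta$, and \eqref{bessel} proves (iii).
\end{proof}

\begin{proof}[Proof of the lower bound in Proposition~\ref{p:order}]
If the bound fails, there is a sequence with $n\to\infty$ along which $h=o(t)$, where $t=1/(d+\sqrt n)$. Apply Lemma~\ref{l:low} with $\delta=t$. Since $\|\kappa_3\|$ and $\kappa_*$ are bounded below, $\tE\Delta$, $\tE s_3$ and $\tE s_4$ are all $o(t)$. As $t\sqrt m\le1$, this contradicts \eqref{square}.
\end{proof}

\begin{proof}[Proof of the lower bound in Theorem~\ref{t:pos}]
Take $\delta=m^{-1/2}$ and nonnegative weights with $h=O(\delta)$. The Cauchy--Schwarz inequality gives $s_2^2\le s_1s_3$, so
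\[
s_3\ge\frac{(1+\Delta)^2}{\sqrt m}\ge\frac{1+2\Delta}{\sqrt m}.
\]
By \eqref{bessel}, $\tE\Delta=O(\delta)$. Hence $\tE s_3\ge(1-o(1))\delta$, and a second use of \eqref{bessel} gives the claim.
\end{proof}

\subsection*{Proofs for the Trajectories}

Given a path up to time $k$, let $P_k$ and $G_k$ be the laws of the next iterate under M-SGD and under Gaussian SGD, and let $h_k=H(P_k,G_k)$. We regard $h_0,\dots,h_{K-1}$ as functions on the path space. If the $k$-th point of the path is $\theta\in\Theta$, then $h_k=h(\theta,W)$, where $W$ has the law selected by the rule. The next lemma is a dependent form of Kakutani's product formula~\cite{kakutani}.

\begin{lemma}\label{l:chain}
Let $0\le s<\infty$.
\begin{enumerate}
\item[(1)] If $\mathsf G_K(\sum_kh_k^2\ge s)\to1$, then $\liminf H^2(\mathsf P_K,\mathsf G_K)\ge2-2e^{-s/2}$.
\item[(2)] If $\sum_kh_k^2\to s$ and $\max_kh_k\to0$ in $\mathsf G_K$-probability, then $H^2(\mathsf P_K,\mathsf G_K)\to2-2e^{-s/2}$.
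\end{enumerate}
\end{lemma}

\begin{proof}
Let $\mathsf M=\sqrt{d\mathsf P_K\,d\mathsf G_K}$, a measure of mass $1-H^2(\mathsf P_K,\mathsf G_K)/2$. By the Cauchy--Schwarz inequality, $\mathsf M(A)\le\mathsf G_K(A)^{1/2}$ for every event $A$. Let $\widehat{\mathsf P}$ be the law of the process with transition kernels $\sqrt{dP_k\,dG_k}/(1-h_k^2/2)$, using $G_k$ when the denominator vanishes. Then
\[
d\mathsf M=\prod_{k<K}\big(1-h_k^2/2\big)\,d\widehat{\mathsf P}.
\]
The mass of $\mathsf M$ is therefore at most $e^{-s/2}+\mathsf G_K(\sum_kh_k^2<s)^{1/2}$, which proves (1).

For (2), fix $\epsilon\in(0,1)$ and let $A=\{\max_kh_k\le\epsilon,\ \sum_kh_k^2\le s+\epsilon\}$. Modify M-SGD by using the kernels $G_k$ from the first $k$ at which $h_k>1$ or $\sum_{j\le k}h_j^2>s+1$. This is possible because $h_k$ is determined by the path up to time $k$. The restriction of $\mathsf M$ to $A$ is unchanged.

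For the modified process the product above is at least $e^{-(s+1)}$ on every path, since $1-x/2\ge e^{-x}$ on $[0,1]$. Its measure $\widehat{\mathsf P}$ thus satisfies $\widehat{\mathsf P}(A^c)\le e^{s+1}\mathsf G_K(A^c)^{1/2}\to0$. On $A$ the product is at least $\exp(-(1+\epsilon^2)(s+\epsilon)/2)$. Letting $n\to\infty$ and then $\epsilon\to0$, we find that the mass of $\mathsf M$ has lower limit at least $e^{-s/2}$. Part (1), applied with $\max(s-\epsilon,0)$, gives the matching upper limit.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{t:path}]
Work on the event that $x_0,\dots,x_{K-1}\in\Theta$, whose $\mathsf G_K$-probability tends to one. For every rule, the one-step lower bounds give
\begin{equation}\label{sum}
\sum_{k<K}h_k^2\ge\frac K{K_*}\Big(\frac1K\sum_{k<K}\psi(x_k)-o(1)\Big).
\end{equation}
Lemma~\ref{l:chain}(1) gives the lower bound in (c). In (b) it applies with every $s$, so $H^2\to2$ and $\TV\to1$.

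Now use at each iteration the weights that attain the one-step optimum. In the first row this means Algorithm~\ref{alg} with $v=v(\theta)$ at the current point $\theta\in\Theta$, and with $v=0$ outside $\Theta$. Then \eqref{sum} is an equality and $\max_kh_k\to0$. Lemma~\ref{l:chain}(2) completes (c).

For (a), use Algorithm~\ref{alg} with $v=0$ in the first two rows, and the weights just described in the other rows. By Proposition~\ref{p:order} and the one-step upper bounds, $\sum_kh_k^2=O(K/K_*)\to0$. Lemma~\ref{l:chain}(2) with $s=0$ gives $\TV\le H\to0$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{c:flow}]
The Lipschitz conditions give $\E|x_{k+1}|^2\le(1+C\gamma)\E|x_k|^2+C\gamma$, so $\max_{k\le K}\E|x_k|^2\le C$. By Doob's inequality, the martingale $D_k=\gamma m^{-1/2}\sum_{j<k}\sigma(x_j)Z_{j+1}$ satisfies $\E\max_{k\le K}|D_k|^2\le C\gamma/m$. The gradient flow satisfies $\tilde X_{(k+1)\gamma}=\tilde X_{k\gamma}-\gamma\nabla g(\tilde X_{k\gamma})+O(\gamma^2)$. The discrete Gronwall inequality therefore gives
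\[
\max_{k\le K}|x_k-\tilde X_{k\gamma}|\le C\Big(\gamma+\max_{k\le K}|D_k|\Big),
\]
which tends to zero in probability. Hence Gaussian SGD stays in $\Theta$ with probability tending to one. By uniform continuity of $\psi$ near the flow, $K^{-1}\sum_{k<K}\psi(x_k)\to T^{-1}\int_0^T\psi(\tilde X_t)\,dt$ in probability. The result follows from Theorem~\ref{t:path}(c).
\end{proof}

\end{document}
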